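# The price of averaging in expected Thompson sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected Thompson sampling (ETS) plans with the average of the action-value functions of $n$ posterior samples. It was proposed as an improvement on Thompson sampling (TS), the case $n=1$. We determine its worst-case Bayesian regret over $K$ episodes. We consider well-specified models with a fixed episode length, finitely many actions, a general state space and $\beta$ bounded derivatives in a $p$-dimensional parameter. For the exact posterior, $n\ge2$ and $p\ge\min(\beta,6)$, the worst-case regret is $K^{1-1/D}$ up to logarithmic factors, where
$$D=\max\Big\{2+\frac{(n-1)p}{\beta},\ \frac{(n-1)p}{2}\Big\}.$$
TS has regret $\tilde O(\sqrt K)$ on the same class. A second sample therefore brings the parameter dimension into the exponent, and no amount of smoothness removes it. The lower bounds need only two steps, two actions and a uniform prior. They also hold for the prequential energy score posterior at every fixed learning rate. The upper bound combines an information-theoretic argument with smooth parametrization of semialgebraic sets.

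## 1 Introduction

An agent in an unknown environment has to collect the data on which its later decisions depend. Model-based Bayesian reinforcement learning (RL) represents what the agent knows by a posterior over Markov decision processes (MDPs). Thompson sampling (TS) draws one MDP from this posterior and follows its optimal policy. The randomness of the draw drives exploration and leads to square-root regret bounds (Osband et al., 2013; Russo and Van Roy, 2016).

One draw is a noisy summary of a posterior. Dimitrakakis (2011) proposed backward induction on several sampled MDPs. Sinha Roy et al. (2024) developed this idea, under the name expected Thompson sampling (ETS), for generative models trained through a scoring rule posterior. They bound the error of the averaged $Q$-function when it is Lipschitz in the parameter, and argue that the sampling term shrinks $\sqrt n$ times faster than for TS. Their experiments also favour larger $n$.

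Related theory concerns bandits. Pant et al. (2022) give instance-dependent upper bounds for averaged Gaussian samples with finitely many arms. Singhvi et al. (2026) show that shrinking the sampling variance helps in a Gaussian contextual model in which all policies learn equally fast to first order. On the negative side, Phan et al. (2019) show that small errors in the sampling distribution can cause linear regret. The lower bound closest in form to ours is that of Zhang and Combes (2021), who use a waiting-time argument to obtain a dimension-dependent exponent for the frequentist regret of combinatorial TS. Our lower bounds hold under a correct prior, where TS itself does well.

Our aim is *to determine how the best possible regret guarantee for ETS depends on the number of samples, the number of parameters and the smoothness of the model*. Write
$$d=(n-1)p,\qquad D=\max\{2+d/\beta,\ d/2\}.\tag{1}$$
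For the episodic, finite-action models of Section 2, we contribute the following.

- Examples with regret of order $K^{1-1/D}$ for every $n\ge2$, under the log score or the energy score. They also give lower bounds on the error of the averaged $Q$-function.
- An upper bound that matches them up to logarithms, for every prior, when the posterior is exact and $p\ge\min(\beta,6)$.
- Under the same conditions, a sharp limit on the number of samples: the worst-case regret is sublinear if and only if $n=o(\log K)$.

Section 2 describes the model and the algorithm. Section 3 gives the lower bounds, Section 4 gives the upper bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Model-based Bayesian reinforcement learning

**Parametric MDP.** An episode has $\tau$ steps. The state space is standard Borel and is divided into $\tau$ layers, one for each step. There are $n_a<\infty$ actions, and the initial distribution is known. The laws of the reward and the next state depend measurably on $\theta\in\Theta=[0,1]^p$. Rewards are non-negative and sum to at most one along any path. A discount factor can be absorbed into them.

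A policy $\mu$ is a measurable map from states to actions. We write $P^\theta_\mu$ for the law of an episode, $V^\theta_\mu$ for its expected return, $Q^\theta_\mu$ for the action-value function, and $V^*(\theta)=\max_\mu V^\theta_\mu$. The distance $\mathrm{TV}(P,P')$ is the supremum of $|P(E)-P'(E)|$ over events. For an integer $\beta\ge1$ and a constant $L\ge1$, we assume the following.

**A1** For every policy $\mu$ and every measurable $f$ with values in $[0,1]$, the function $\theta\mapsto\int f\,dP^\theta_\mu$ has continuous partial derivatives of orders $1,\dots,\beta$, all bounded by $L$.

**A2** For every policy $\mu$, $\|Q^\theta_\mu-Q^{\theta'}_\mu\|_\infty\le L\|\theta-\theta'\|$.

**Bayesian inference.** The true parameter $\theta^*$ is drawn from a prior $\pi_0$, and $\pi_k$ denotes the posterior after $k$ episodes. The *exact posterior* is the conditional law of $\theta^*$. The *prequential scoring rule posterior* of Sinha Roy et al. (2024) is
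$$\pi_k(d\theta)\propto\exp\{-w\,\mathcal{PS}_k(\theta)\}\,\pi_0(d\theta).$$
Here $w>0$ is a learning rate, and $\mathcal{PS}_k$ sums the scores of the one-step predictions of all observed states and rewards. We consider the log score and the energy score $S(P,y)=2\mathbb E\|X-y\|-\mathbb E\|X-X'\|$, where $X,X'\sim P$ are independent. The log score with $w=1$ gives the exact posterior.

### 2.1 Expected Thompson sampling

The first episode uses any policy chosen independently of $\theta^*$. Before episode $k\ge2$, ETS draws $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ independently from $\pi_{k-1}$. Put
$$Q^{\boldsymbol\theta}_\mu=\frac1n\sum_{i=1}^nQ^{\theta_i}_\mu,\qquad V^{\boldsymbol\theta}_\mu=\frac1n\sum_{i=1}^nV^{\theta_i}_\mu.$$
ETS runs policy iteration on $Q^{\boldsymbol\theta}_\mu$, with a fixed rule for ties. Each iteration settles one more layer, starting from the last. After $\tau$ iterations the policy satisfies
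$$\mu(s)\in\arg\max_aQ^{\boldsymbol\theta}_\mu(s,a)\quad\text{for all }s.\tag{2}$$
We call this the *ETS policy* for $\boldsymbol\theta$. It is the policy $\mu^{(k)}$ played in episode $k$. The Bayesian regret is
$$\mathrm{BR}_n(K)=\sum_{k=1}^K\mathbb E\big[V^*(\theta^*)-V^{\theta^*}_{\mu^{(k)}}\big].$$
The *$Q$-error* of episode $k$ is $\|Q^*-Q^{\boldsymbol\theta}_{\mu^{(k)}}\|_\infty$, where $Q^*$ is the optimal action-value function under $\theta^*$.

## 3 Lower bounds for ETS with generalized posterior

In this section the prior is uniform, and the posterior uses either score with any fixed $w>0$.

**Example.** A *gate model* has two steps and two actions. At the initial state, called the gate, the agent may *stay*, which pays a known reward and nothing afterwards. It may instead *enter*, which pays nothing and leads to a state $s$ drawn from a known law. There, action $a\in\{-1,1\}$ pays a Bernoulli reward with mean $\frac12+a z_\theta(s)$, where $|z_\theta|\le\frac14$. By (2),
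$$Q^{\boldsymbol\theta}_\mu(\text{gate},\text{enter})=\frac12+\mathbb E_s\Big|\frac1n\sum_{i=1}^nz_{\theta_i}(s)\Big|.\tag{3}$$
Samples that disagree about the second action cancel in (3). ETS may thus stay, and learn nothing, although every sample would enter. We choose the reward for staying so that ETS enters only when all its samples nearly coincide. This imposes $d=(n-1)p$ constraints on them.

**Theorem 1** *Let $n\ge2$, $p\ge1$ and $K\ge2$. There is a gate model, analytic in $\theta$ and satisfying A1–A2 with $L=1$ for every $\beta$, with the following property. For every $\theta^*$, with probability at least $1/2$, the regret and the $Q$-error in each of the episodes $2,\dots,K$ are at least*
$$\Delta=\frac{3^{-4w}}{8000}\,K^{-2/d}.$$
*In particular, $\mathrm{BR}_n(K)\ge K\Delta/4$.*

The proof is in Appendix A.1. The constant does not depend on $n$ or $p$, so the loss per episode can stay bounded away from zero for $e^{(n-1)p}$ episodes.

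In this example ETS waits for a single coincidence. The next example makes each coincidence uninformative, so that many are needed.

**Theorem 2** *Let $p,\beta\ge1$. The following models have $\tau=n_a=2$ and satisfy A1–A2 with $L=1$. The constants $c,C>0$ depend only on $n,p,\beta,w$.*

*(i) For every $n\ge2$ and $K\ge2$, there are a gate model and a set of parameters of prior probability $2^{-p}$ with the following property. For each $\theta^*$ in the set and each $2\le k\le K$, with probability at least $1/2$, the regret and the $Q$-error in episode $k$ are at least $cK^{-1/(2+d/\beta)}$.*

*(ii) There is a single model, depending only on $p$ and $\beta$, for which*
$$\mathrm{BR}_n(K)\ge c\,K^{1-1/(2+d/\beta)}(\log K)^{-C}\qquad\text{for all }n\ge2,\ K\ge2.$$

The proof is in Appendix A.2. Part (i) shows that, for $n\ge2$, no bound of order $k^{-1/2}$ on the $Q$-error holds uniformly over the class, let alone one of order $(nk)^{-1/2}$. This does not contradict the Bernstein–von Mises theorem of Sinha Roy et al. (2024). That theorem concerns a fixed model and assumes that informative data keep arriving.

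## 4 Upper bound for ETS with exact posterior

We now assume A1–A2, allow any prior, and use the exact posterior. Here and in Appendix B, $C$ and $c$ denote positive constants that depend only on $p,\beta,L,\tau,n_a$. They do not depend on $n$.

When the samples have different transition laws, the ETS policy need not maximize $V^{\boldsymbol\theta}_\mu$. We first bound the shortfall.

**Lemma 3** *Let $\mu$ be the ETS policy for $\boldsymbol\theta$, and let $\sigma=\max_{i,i'}\|Q^{\theta_i}_\mu-Q^{\theta_{i'}}_\mu\|_\infty\le1$. For every policy $\mu'$ and every probability measure $R$ on episodes,*
$$V^{\boldsymbol\theta}_{\mu'}-V^{\boldsymbol\theta}_\mu\le\frac{4\tau\sigma}{n}\sum_{i=1}^n\mathrm{TV}(P^{\theta_i}_{\mu'},R).$$

The proof is in Appendix B.1. Next, fix the history before episode $k$ and write $\xi=\pi_{k-1}$. Let $P^\xi_\mu$ and $V^\xi_\mu$ be the $\xi$-averages of $P^\theta_\mu$ and $V^\theta_\mu$. Put
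$$T(\theta,\mu)=\mathrm{TV}(P^\theta_\mu,P^\xi_\mu),\qquad\bar T(\mu)=\int T(\theta,\mu)\,\xi(d\theta).$$
With $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, the information gained in the episode is
$$I=I_k=\mathbb E\int\mathsf H^2(P^\theta_\mu,P^\xi_\mu)\,\xi(d\theta),$$
where the expectation is over the ETS policy $\mu$ for $\boldsymbol\theta\sim\xi^{\otimes n}$.

**Lemma 4** *(i) Let $(\vartheta,\boldsymbol\theta)$ have any joint law whose marginals are at most $\xi/\alpha_1$ and $\xi^{\otimes n}/\alpha_2$ as measures. If $\mu$ is the ETS policy for $\boldsymbol\theta$, then*
$$\alpha_1\alpha_2\big(\mathbb E\,T(\vartheta,\mu)\big)^2\le4n_a^\tau I.$$
*(ii) $\sum_{k=2}^K\mathbb EI_k\le4pL+2p\log K$.*

Part (i) adapts the decoupling argument of Russo and Van Roy (2016) and Zhang (2022). Part (ii) quantizes the parameter, in the manner of Dong and Van Roy (2018). Both are proved in Appendix B.2.

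The main step is geometric. It shows that coincidences cannot be very rare when the good policies are uninformative.

**Lemma 5** *Let $\beta\ge2$. Let $\nu$ be a probability measure on a dyadic cube $B$ of side $2^{-j}$, and put $\kappa=2^{-j\beta}$. Suppose that*
$$\Pi=\Big\{\mu:\int T(\theta,\mu)\,\nu(d\theta)\le\kappa\Big\}$$
*is non-empty, and put $u(\theta)=\sup_{\mu\in\Pi}V^\theta_\mu$. Let $0<\eta<1$ and $0<\delta\le\kappa$. There are at most $C(\kappa/(\eta\delta))^{p/2}$ closed sets, called cells, whose union has $\nu$-measure at least $1-\eta$, such that whenever all $n$ samples lie in one cell, the ETS policy satisfies*
$$V^{\boldsymbol\theta}_\mu\ge\frac1n\sum_{i=1}^nu(\theta_i)-\delta.$$

The proof, in Appendix B.3, needs no regularity of $\nu$. This matters because a posterior may concentrate near a thin, curved set.

We measure both the optimal value and the value of ETS against the benchmark
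$$g=\max\Big\{0,\ \sup_\mu\big[V^\xi_\mu-4\tau\bar T(\mu)\big]\Big\}.$$

**Lemma 6** *For $0<x\le1$, the quantity $m(x)=\xi\{\theta:V^*(\theta)>g+x\}$ satisfies*
$$m(x)^{n+1}x^D\le C^n\big(\log(e/x)\big)^{n+1+d}\,I.$$

The proof, in Appendix B.4, applies Lemma 5 at a scale chosen from the posterior. Integrating over $x$ gives a bound on a generalized information ratio of the kind studied by Lattimore and György (2021), and hence the following theorem.

**Theorem 7** *Assume A1–A2 and $p\ge\min(\beta,6)$. For every prior, every $n\ge1$ and every $K\ge2$, ETS with the exact posterior satisfies*
$$\mathrm{BR}_n(K)\le C\,K^{1-1/D}\Big(1+\frac{\log K}{D}\Big)^5.$$

The proof is in Appendix B.5. Let $\mathrm{BR}^*_n(K)$ be the supremum of the regret of ETS with the exact posterior, over all priors and all models satisfying A1–A2 with given $p,\beta,L,\tau,n_a$.

**Corollary 8** *Let $\tau,n_a\ge2$ and $p\ge\min(\beta,6)$.*

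*(i) For fixed $n\ge2$, $\mathrm{BR}^*_n(K)$ is $\Omega(K^{1-1/D})$ and $O(K^{1-1/D}\log^5K)$.*

*(ii) If $n(K)$ samples are used throughout the $K$ episodes, then $\mathrm{BR}^*_{n(K)}(K)=o(K)$ if and only if $n(K)=o(\log K)$.*

For $d>4$, smoothness stops helping once $\beta\ge2d/(d-4)$. For example, with two samples and twenty parameters, the rate is $K^{21/22}$ for $\beta=1$, $K^{11/12}$ for $\beta=2$, and $K^{9/10}$ for every $\beta\ge3$.

The same lemmas show that occasional TS episodes remove the problem. Jin et al. (2023) used this kind of mixing for bandits.

**Proposition 9** *Assume A1–A2 and the exact posterior. Suppose that each episode independently uses one sample with probability $\lambda\in(0,1]$, and $n$ samples otherwise. For all $n,p\ge1$ and $K\ge2$, the Bayesian regret is at most $C\sqrt{(K\log K)/\lambda}$.*

The last two results are proved in Appendix B.6.

## 5 Conclusion

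For smooth episodic models with finitely many actions, averaging posterior samples makes the worst-case guarantee of TS worse. With the exact posterior and $p\ge\min(\beta,6)$, the regret exponent is exactly $1-1/D$. These are worst-case statements, and they are compatible with the gains observed in tasks where exploration is easy.

Several questions remain. We have not determined the exponent for $p<\min(\beta,6)$, and we have no upper bound for the energy score posterior. The constant in Theorem 7 is exponential in $\tau$. Finally, our examples are purpose-built, so particular network architectures may admit better rates.

## Appendix A. Proofs of the lower bounds

We use three facts about gate models.

First, $\int f\,dP^\theta_\mu$ equals a constant plus an average of $z_\theta(s)$ with coefficients in $[-1,1]$. Hence A1–A2 hold with $L=1$ if each map $\theta\mapsto z_\theta(s)$ is smooth and 1-Lipschitz, with partial derivatives of orders $1,\dots,\beta$ bounded by one. The same is true if the initial state is drawn from countably many gates.

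Second, only the Bernoulli rewards affect the posterior. If such a reward has predicted mean $\frac12+z$ and observed value $(1+y)/2$, its log score and energy score are, respectively,
$$\log2-\log(1+2yz)\qquad\text{and}\qquad\tfrac12-2yz+2z^2.\tag{4}$$

Third, suppose that staying pays $Q^*(\text{gate},\text{enter})-\Delta$ and that the ETS policy stays. It then loses $\Delta$ at that gate. By (2), its estimate for entering is at most the reward for staying, so its $Q$-error is also at least $\Delta$.

### A.1 Proof of Theorem 1

Let $s=(l,\omega)$, where $l$ is uniform on $\{1,\dots,p\}$ and $\omega$ is an independent uniform angle. Put $z_\theta(s)=\frac14\cos(\omega-\theta^l)$, where $\theta^l$ is the $l$th coordinate. For every $\theta$, the optimal value of entering is $\frac12+\frac1{2\pi}$. Let staying pay $\Delta$ less.

Put $\zeta_l=\frac1n\sum_i\exp(\mathrm i\theta_i^l)$. The value (3) equals $\frac12+\frac1{2\pi p}\sum_l|\zeta_l|$. Hence ETS enters only if $\sum_l(1-|\zeta_l|)\le2\pi p\Delta$. Let $\bar\theta$ be the mean of the samples. Since $|e^{\mathrm it}-1|^2\ge t^2/2$ for $|t|\le1$,
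$$1-|\zeta_l|\ge\frac{1-|\zeta_l|^2}{2}=\frac1{2n^2}\sum_{i<i'}\big|e^{\mathrm i\theta_i^l}-e^{\mathrm i\theta_{i'}^l}\big|^2\ge\frac1{4n}\sum_i(\theta_i^l-\bar\theta^l)^2.$$
Entering therefore requires
$$\sum_i\|\theta_i-\bar\theta\|^2\le8\pi np\Delta\le16\pi d\Delta.\tag{5}$$

Decompose $\mathbb R^{np}$ into the diagonal and its $d$-dimensional orthogonal complement. The projection of $\Theta^n$ on the diagonal has volume $n^{p/2}\le2^{d/2}$. A ball of radius $R$ in the complement has volume at most $(2\pi eR^2/d)^{d/2}$. So the subset of $\Theta^n$ defined by (5) has volume at most $(64\pi^2e\Delta)^{d/2}\le(2000\Delta)^{d/2}$.

By (4), the density of $\pi_1$ is at most $3^w$. The posterior remains $\pi_1$ for as long as ETS stays. Since $n\le2d$, the probability of entering in any such episode is at most
$$3^{wn}(2000\Delta)^{d/2}\le(2000\cdot3^{4w}\Delta)^{d/2}=2^{-d}/K.$$
By a union bound, ETS stays in all of the episodes $2,\dots,K$ with probability at least $1/2$. ∎

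### A.2 Proof of Theorem 2

**Construction.** Fix a smooth function $\psi$ with values in $[0,1]$, supported inside $(0,1)^p$ and equal to one on $[\frac14,\frac34]^p$. Let $\mathcal B$ be a union of $N$ dyadic cubes $B_1,\dots,B_N$ of side $2^{-j}$, and let $\psi_l$ be the copy of $\psi$ rescaled to $B_l$. Draw $s$ uniformly from $\{-1,1\}^N$ and put
$$z_\theta(s)=\kappa\sum_{l=1}^N\psi_l(\theta)s_l,\qquad\kappa=c_02^{-j\beta}.$$
For a small enough $c_0=c_0(p,\beta)\le\frac14$, A1–A2 hold with $L=1$. Let staying pay $\frac12+\kappa-\Delta$, where $0<\Delta\le\kappa/(4n)$. Staying loses $\Delta$ whenever $\psi_l(\theta^*)=1$ for some $l$. This holds on at least a fraction $2^{-p}$ of $\mathcal B$.

Let $F_k$ be the event that all samples for episode $k$ lie in the same $B_l$. If a sample lies outside $\mathcal B$, its term in (3) vanishes. If two samples lie in different cubes, their signs are opposite with probability $1/2$. Outside $F_k$, the value (3) is therefore at most $\frac12+\kappa-\kappa/(2n)$, and ETS stays.

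**Coincidences remain rare.** Put $C_1=16nw+18n^2w^2$ and $\epsilon=e^{C_1}N^{1-n}$. We claim that, for every $\theta^*$,
$$\epsilon\le\tfrac18\ \text{ and }\ K\epsilon\kappa^2\le\tfrac18\quad\Longrightarrow\quad\mathbb P_{\theta^*}(F_k)\le\tfrac12\quad(2\le k\le K).\tag{6}$$
The claim allows the model to have other gates, provided that their laws are constant over $\theta\in\mathcal B$.

Let $E_k$ count the entries through our gate in the first $k$ episodes. By (4), the density of $\pi_k$ on $\mathcal B$ is proportional to a weight $W_k(\theta)$ with $W_0=1$. Each entry multiplies this weight by $e^X$, where
$$|X-2wy\,az_\theta(s)|\le4w\kappa^2.$$
Thus $|X|\le3w\kappa$. The conditional mean of $y$ is at most $2\kappa$ in absolute value, so that of $X$ is at most $8w\kappa^2$. By Hoeffding's lemma, the conditional means of $e^{\pm2nX}$ are at most $e^{C_1\kappa^2}$.

Write $\langle\cdot\rangle$ for the uniform average over $\mathcal B$, and put $U_k=\frac12\langle W_k^{2n}+W_k^{-2n}\rangle$. Then $U_ke^{-C_1\kappa^2E_k}$ is a supermartingale that starts at one. Jensen's inequality gives
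$$\mathbb P(F_{k+1}\mid\text{past})\le\sum_l\pi_k(B_l\mid\mathcal B)^n\le N^{1-n}\frac{\langle W_k^n\rangle}{\langle W_k\rangle^n}\le N^{1-n}\langle W_k^n\rangle\langle W_k^{-n}\rangle\le N^{1-n}U_k.$$
Consequently $\mathbb P(F_{k+1},\,E_k\le\kappa^{-2})\le\epsilon$.

Let $Y$ count the episodes $k\le K$ in which the agent enters and $E_{k-1}\le\kappa^{-2}$. Allowing for the first episode, $\mathbb EY\le1+K\epsilon$. If $E_K>\kappa^{-2}$, then $Y>\kappa^{-2}$. By Markov's inequality,
$$\mathbb P(E_K>\kappa^{-2})\le\kappa^2+K\epsilon\kappa^2\le\tfrac3{16}.$$
Hence $\mathbb P(F_k)\le\frac3{16}+\epsilon<\frac12$, which proves (6).

**Part (i).** Take $\mathcal B=\Theta$, $N=2^{jp}$ and $\Delta=\kappa/(4n)$. The least $j$ meeting the conditions of (6) satisfies $2^{j(d+2\beta)}\le CK$. Hence $\Delta\ge cK^{-1/(2+d/\beta)}$.

**Part (ii).** Use one gate for each $j\ge8$, with initial probability proportional to $j^{-2}$. Its set $\mathcal B_j$ is the union of the dyadic cubes of side $2^{-j}$ inside $\{1/(j+1)\le\theta^1<1/j\}$. These sets are disjoint and have volume at least $cj^{-2}$. Put $\kappa_j=c_02^{-j\beta}$ and $\Delta_j=\kappa_j/(4j)$. On $\mathcal B_j$, every other gate has $z_\theta=0$, so (6) applies.

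Given $n$ and $K$, take the least $j\ge\max(n,8)$ that meets the conditions of (6). Since $N\ge c2^{jp}j^{-2}$, we have $j\le C\log K$ and $2^{j(d+2\beta)}\le CKj^{2(n-1)}$. This gate alone contributes at least $c(K-1)j^{-4}\Delta_j$ to the Bayesian regret, which gives the result. ∎

## Appendix B. Proofs related to the upper bound

### B.1 Proof of Lemma 3

For an episode with states $s_t$ and actions $a_t$, put
$$A_i=\sum_{t=1}^\tau\big[Q^{\theta_i}_\mu(s_t,a_t)-Q^{\theta_i}_\mu(s_t,\mu(s_t))\big],\qquad\bar A=\frac1n\sum_iA_i.$$
Telescoping gives the performance difference identity $V^{\theta_i}_{\mu'}-V^{\theta_i}_\mu=\int A_i\,dP^{\theta_i}_{\mu'}$ (Kakade and Langford, 2002). By (2), $\bar A\le0$. Also $|A_i-\bar A|\le2\tau\sigma$ and $\sum_i(A_i-\bar A)=0$. Therefore
$$\sum_i\int A_i\,dP^{\theta_i}_{\mu'}\le\sum_i\int(A_i-\bar A)\,d(P^{\theta_i}_{\mu'}-R)\le4\tau\sigma\sum_i\mathrm{TV}(P^{\theta_i}_{\mu'},R).\qquad∎$$

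### B.2 Proof of Lemma 4

(i) Let $M_\theta$ be $n_a^\tau$ times the law of an episode with uniformly random actions. Let $\chi_\mu$ indicate that all actions in an episode agree with $\mu$. Then $P^\theta_\mu=\chi_\mu M_\theta$.

Put $M=\int M_\theta\,\xi(d\theta)$, which has mass $n_a^\tau$. Let $b_\theta$ be a jointly measurable density of the absolutely continuous part of $M_\theta$ with respect to $M$. Then
$$T(\theta,\mu)=\int\chi_\mu(1-b_\theta)_+\,dM\le2\int\chi_\mu|1-\sqrt{b_\theta}|\,dM,$$
and $\int\chi_\mu(1-\sqrt{b_\theta})^2dM\le\mathsf H^2(P^\theta_\mu,P^\xi_\mu)$. With $q=\mathbb E\chi_\mu$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E\,T(\vartheta,\mu)\big)^2\le4\Big(\mathbb E\int_{q>0}\frac{\chi_\mu}{q}\,dM\Big)\Big(\mathbb E\int q\,(1-\sqrt{b_\vartheta})^2dM\Big).$$
The first bracket is at most $n_a^\tau$. The second is an expectation under the product of the two marginals, so it is at most $I/(\alpha_1\alpha_2)$.

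(ii) Split $\Theta$ into $K^p$ cubes of side $1/K$, and let $Z$ be the cube containing $\theta^*$. Let $P^Z_\mu$ be the average of $P^\theta_\mu$ under $\xi(\cdot\mid Z)$. By A1, $\mathrm{TV}(P^{\theta^*}_\mu,P^Z_\mu)\le pL/K$. The triangle inequality for $\mathsf H$, together with $\mathsf H^2\le2\,\mathrm{TV}$ and $\mathsf H^2\le\mathrm{KL}$, gives
$$\mathsf H^2(P^{\theta^*}_\mu,P^\xi_\mu)\le4pL/K+2\,\mathrm{KL}(P^Z_\mu\,\|\,P^\xi_\mu).$$
Given the history, the samples are independent of $\theta^*\sim\xi$. So the left side has mean $\mathbb EI_k$. The mean of the divergence is the mutual information between $Z$ and episode $k$, given the history and the samples. By the chain rule, these terms sum to at most the entropy of $Z$, which is at most $p\log K$. ∎

### B.3 Proof of Lemma 5

We use the following case of a result of Gromov (1987), as stated in Section 1.1.1 of Binyamini and Novikov (2019).

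**Yomdin–Gromov lemma.** *Let $Y\subset[0,1]^m$ be a semialgebraic set of dimension $l$, defined by polynomial equations and inequalities whose degrees sum to at most $b$. Then $Y$ is covered by the images of $C^2$ maps $(0,1)^l\to Y$ whose first and second partial derivatives are bounded by 2. The number of maps is bounded in terms of $m$ and $b$ only.*

**Step 1: charts.** Let $\mathcal F$ consist of the functions $\theta\mapsto\int f\,d(P^\theta_\mu-P^\xi_\mu)$, where $\mu\in\Pi$ and $0\le f\le1$. Each $F\in\mathcal F$ satisfies $\int|F|\,d\nu\le\kappa$.

Write $F=q_F+e_F$, where $q_F$ is the Taylor polynomial of degree $\beta-1$ at the centre of $B$. By A1, the derivatives of $e_F$ of order $i\in\{0,1,2\}$ are at most $C\kappa2^{ij}$ on the closure $\bar B$. In particular, $\int|q_F|\,d\nu\le C\kappa$.

The polynomials $q_F$ form a bounded set that spans a space of dimension $M\le C$. Choose $q_1,\dots,q_M$ among them with absolute determinant at least half the supremum. By Cramer's rule, every $q_F$ is a combination of these with coefficients in $[-2,2]$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Markov's inequality, for a suitable $\Lambda_0=C\kappa/\eta$, the set
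$$X=\{\theta\in\bar B:|q_l(\theta)|\le\Lambda_0\text{ for all }l\le M\}$$
has $\nu(X)\ge1-\eta$.

Rescale $\bar B\times[-\Lambda_0,\Lambda_0]^M$ to the unit cube. The graph of $(q_1,\dots,q_M)$ over $X$ becomes a set of dimension at most $p$, defined in that cube by $M$ equations of degree at most $\beta$. Apply the Yomdin–Gromov lemma, adding dummy variables if needed. We obtain at most $C$ maps $\phi:(0,1)^p\to X$ that cover $X$. The first and second derivatives of $\phi$ are at most $C2^{-j}$, and those of $q_l\circ\phi$ are at most $C\Lambda_0$. By the chain rule, those of $e_F\circ\phi$ are at most $C\kappa$. Hence, for some $\Lambda=C\kappa/\eta$,
$$\|\nabla(F\circ\phi)\|\le\Lambda,\qquad\|\nabla^2(F\circ\phi)\|\le\Lambda\qquad\text{for all }F\in\mathcal F.\tag{7}$$

**Step 2: cells.** This step adapts the argument of Dudley (1974) for approximating convex bodies. Fix a chart $\phi$ and put $v_\mu(y)=V^{\phi(y)}_\mu$. Taking $f$ to be the return shows that (7) applies to $v_\mu$ for $\mu\in\Pi$.

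Let $\delta_0=\delta/C_0$, with $C_0$ chosen in Step 3, and let $r=\sqrt{\delta_0/\Lambda}$. For each $y$, choose $\mu_y\in\Pi$ with $v_{\mu_y}(y)\ge u(\phi(y))-\delta_0$. Define
$$\Phi(y)=2y+\Lambda^{-1}\nabla v_{\mu_y}(y)\in[-1,3]^p.$$
Split $[-1,3]^p$ into at most $C(1+1/r)^p$ sets of diameter at most $r$, and group the points $y$ by the set containing $\Phi(y)$. Over all charts, there are at most $C(\kappa/(\eta\delta))^{p/2}$ groups.

Let $y,y'$ lie in one group, and let $t=\|y-y'\|$. Both
$$\gamma=v_{\mu_y}(y)-v_{\mu_{y'}}(y)\quad\text{and}\quad\gamma'=v_{\mu_{y'}}(y')-v_{\mu_y}(y')$$
are at least $-\delta_0$. Expanding $v_{\mu_y}$ at $y$ and $v_{\mu_{y'}}$ at $y'$ gives
$$-2\Lambda r^2\le\gamma+\gamma'\le\langle\nabla v_{\mu_y}(y)-\nabla v_{\mu_{y'}}(y'),\,y-y'\rangle+\Lambda t^2\le\Lambda(rt-t^2).$$
It follows that $t\le2r$ and $\gamma+\gamma'\le\delta_0/4$. Thus $\gamma\le2\delta_0$, and $v_{\mu_{y'}}(y)\ge u(\phi(y))-3\delta_0$.

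**Step 3: planning.** The cells are the closures of the images of the non-empty groups. Fix a group, a point $y'$ in it, and $\mu'=\mu_{y'}$. By Step 2, (7) and continuity, all $\theta,\theta'$ in the cell satisfy
$$V^\theta_{\mu'}\ge u(\theta)-3\delta_0,\qquad\|\theta-\theta'\|\le Cr,\qquad\mathrm{TV}(P^\theta_{\mu'},P^{\theta'}_{\mu'})\le2\Lambda r.$$
If all samples lie in the cell, then A2 gives $\sigma\le Cr$. Lemma 3 with $R=P^{\theta_1}_{\mu'}$ yields
$$V^{\boldsymbol\theta}_\mu\ge V^{\boldsymbol\theta}_{\mu'}-C\Lambda r^2\ge\frac1n\sum_iu(\theta_i)-(3+C)\delta_0.$$
The last constant does not depend on $C_0$, so we may take $C_0=3+C$. ∎

### B.4 Proof of Lemma 6

Assume $m=m(x)>0$. Let $G=\{V^*>g+x\}$ and $\nu=\xi(\cdot\mid G)$.

**Step 1: forcing a coincidence.** Suppose we have at most $N$ disjoint Borel cells in $G$, with total $\nu$-measure at least $\eta$. Discard those of measure below $\eta/(2N)$. The rest have total measure at least $\eta/2$. Choose one of them with probability proportional to its measure, and draw all $n$ samples independently from $\nu$ conditioned on it.

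Put $\alpha=\eta m/2$. Each sample has law at most $(2/\eta)\nu\le\xi/\alpha$. Their joint law is at most $\alpha^{-n}N^{n-1}\xi^{\otimes n}$. Let $\mu$ be their ETS policy. By Lemma 4(i), any $\vartheta$ with law at most $\xi/\alpha$, coupled with the samples in any way, satisfies
$$\alpha^{n+1}N^{1-n}\big(\mathbb E\,T(\vartheta,\mu)\big)^2\le CI.\tag{8}$$

We will twice use the following implication, for a suitable $\vartheta$:
$$V^{\boldsymbol\theta}_\mu\ge g+x/2\ \text{ almost surely}\quad\Longrightarrow\quad\mathbb E\,T(\vartheta,\mu)\ge\frac{x}{2+8\tau}.\tag{9}$$
To prove it, note that $g\ge V^\xi_\mu-4\tau\bar T(\mu)$ and $V^\theta_\mu-V^\xi_\mu\le T(\theta,\mu)$. The hypothesis therefore gives $\frac1n\sum_iT(\theta_i,\mu)+4\tau\bar T(\mu)\ge x/2$. Let $\vartheta$ be a uniformly chosen sample with probability $1/(1+4\tau)$, and an independent draw from $\xi$ otherwise.

**Step 2: the case $\beta=1$.** Intersect $G$ with a grid of side at most $cx$. This gives $N\le Cx^{-p}$ and $\eta=1$. Apply Lemma 3 with $\mu'$ optimal for $\theta_1$ and $R=P^{\theta_1}_{\mu'}$. For $c$ small enough, A1 gives $V^{\boldsymbol\theta}_\mu\ge V^*(\theta_1)-x/2\ge g+x/2$. Now (8) and (9) give $m^{n+1}x^{2+d}\le C^nI$, as required.

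**Step 3: choosing a scale when $\beta\ge2$.** Put $\kappa_j=2^{-j\beta}$, and let $J$ be the largest integer with $\kappa_J\ge x$. Set
$$\eta=\frac1{2(J+1)},\qquad\delta=\frac{x}{4(J+1)}.$$
Let $B_j(\theta)$ be the dyadic cube of side $2^{-j}$ that contains $\theta$. We ignore cubes of $\nu$-measure zero. For $0\le j\le J$, define
$$u_j(\theta)=\sup\Big\{V^\theta_{\mu'}:\int T(\theta',\mu')\,\nu\big(d\theta'\mid B_j(\theta)\big)\le\kappa_j\Big\},$$
with $\sup\emptyset=-\infty$. On each cube of level $j$, this function is either Lipschitz or identically $-\infty$. Since $\kappa_0=1$, we have $u_0=V^*$.

Let $j(\theta)$ be the least maximizer of $u_j(\theta)+2\delta j$. Fix $j$ such that $G_j=\{\theta\in G:j(\theta)=j\}$ has $\nu(G_j)\ge2\eta$. Apply Lemma 5 to every cube of level $j$ that meets $G_j$, with $\nu$ conditioned on that cube. Intersect the resulting cells with their cube and with $G_j$, and make them disjoint. They have total measure at least $\eta$, and their number is at most
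$$N=C2^{jp}\big(\kappa_j/(\eta\delta)\big)^{p/2}\le C\eta^{-p}\kappa_j^{-p/\beta}(\kappa_j/x)^{p/2}.\tag{10}$$
Draw the samples as in Step 1. Then
$$V^{\boldsymbol\theta}_\mu\ge\frac1n\sum_iu_j(\theta_i)-\delta.\tag{11}$$

**Step 4: the resulting policy is informative.** We find $\vartheta$ with $\mathbb E\,T(\vartheta,\mu)\ge c\kappa_j/n$.

Suppose first that $j=J$. Then $u_J(\theta_i)\ge V^*(\theta_i)-2\delta J$. By (11), $V^{\boldsymbol\theta}_\mu\ge g+x-(2J+1)\delta\ge g+x/2$. The claim follows from (9), because $\kappa_J<2^\beta x$.

Suppose instead that $j<J$. Then $u_{j+1}(\theta_i)\le u_j(\theta_i)-2\delta$ for every $i$. By (11), some $i$ satisfies $V^{\theta_i}_\mu>u_{j+1}(\theta_i)$. By the definition of $u_{j+1}$, this means that
$$\int T(\theta',\mu)\,\nu\big(d\theta'\mid B_{j+1}(\theta_i)\big)>\kappa_{j+1}.$$
Choose $i$ uniformly and draw $\vartheta$ from $\nu(\cdot\mid B_{j+1}(\theta_i))$. Then $\mathbb E\,T(\vartheta,\mu)\ge\kappa_{j+1}/n$. The $\nu$-density of $\vartheta$ is a conditional expectation of the $\nu$-density of $\theta_i$. It is therefore still at most $2/\eta$, and (8) applies.

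**Step 5: conclusion.** Insert this bound and (10) into (8), and absorb $n^2$ into $C^n$. This gives
$$m^{n+1}\,\kappa_j^{2+d/\beta}(x/\kappa_j)^{d/2}\le C^n\eta^{-(n+1+d)}I.$$
The function $\kappa\mapsto\kappa^{2+d/\beta}(x/\kappa)^{d/2}$ is monotone on $[x,1]$. Its values at the endpoints are $x^{2+d/\beta}$ and $x^{d/2}$, so it is at least $x^D$. Finally, $1/\eta\le C\log(e/x)$ and $d\le np$. ∎

### B.5 Proof of Theorem 7

We first check that $D\ge n+1$. If $n=1$ or $p\ge\beta$, the first term in (1) is at least $n+1$. If $n\ge2$ and $p\ge6$, the second is. Since $d\le2D$, we also have $n+1+d\le3D$.

Put $\epsilon=K^{-1/D}$ and $\ell=\log(e/\epsilon)=1+(\log K)/D$. As $m(x)\le1$, Lemma 6 gives $x\,m(x)\le C\ell^3I^{1/D}$ for $\epsilon\le x\le1$. Since $V^*-g\le1$,
$$\int V^*d\xi-g\le\epsilon+\int_\epsilon^1m(x)\,dx\le\epsilon+C\ell^4I^{1/D}.\tag{12}$$

Now let $\boldsymbol\theta\sim\xi^{\otimes n}$. For any fixed $\mu'$, Lemma 3 with $R=P^\xi_{\mu'}$ gives $\mathbb EV^{\boldsymbol\theta}_\mu\ge V^\xi_{\mu'}-4\tau\bar T(\mu')$. Hence $\mathbb EV^{\boldsymbol\theta}_\mu\ge g$. Lemma 4(i), with $\vartheta$ a uniformly chosen sample, then gives
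$$g-\mathbb EV^\xi_\mu\le\mathbb E\,T(\vartheta,\mu)\le C\sqrt I.\tag{13}$$

The conditional regret of the episode is the sum of the left sides of (12) and (13). Since $I\le2$ and $D\ge2$, it is at most $\epsilon+C\ell^4I^{1/D}$. By Jensen's inequality and Lemma 4(ii),
$$\mathrm{BR}_n(K)\le1+K\epsilon+C\ell^4K\Big(\frac{C(1+\log K)}{K}\Big)^{1/D}\le CK\epsilon\ell^5.$$
The last step uses $1+\log K\le D\ell$ and $(D\ell)^{1/D}\le2\ell$. ∎

### B.6 Proofs of Corollary 8 and Proposition 9

**Corollary 8.** The gate models extend to any $\tau,n_a\ge2$ by adding layers without reward and duplicating actions. Part (i) then follows from Theorems 1, 2(i) and 7.

For part (ii), if $n(K)=o(\log K)$, then $(\log K)/D\to\infty$, and Theorem 7 gives regret $o(K)$. Otherwise $n(K)/\log K$ is bounded away from zero along a subsequence. There $K^{-2/d}$ is also bounded away from zero, and Theorem 1 gives linear regret. ∎

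**Proposition 9.** Let $I'$ and $I''$ be the information terms for one sample and for $n$ samples. Put $I=\lambda I'+(1-\lambda)I''$. The proof of Lemma 4(ii) applies to this $I$ unchanged.

With a single sample $\theta$, the policy $\mu$ is optimal for $\theta$. Hence $V^*(\theta)-g\le T(\theta,\mu)+4\tau\bar T(\mu)$. Applying Lemma 4(i) to each term gives
$$\int V^*d\xi-g\le C\sqrt{I'}\le C\sqrt{I/\lambda}.$$
By (13), the remaining part of the conditional regret is at most $C\lambda\sqrt{I'}+C(1-\lambda)\sqrt{I''}\le C\sqrt I$. Summing over the episodes with Jensen's inequality completes the proof. ∎
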